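# Limits of Local Data Analysis: Counting the Separability Tests Needed to Estimate Classification Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kirchberger's theorem reduces the linear separability of a labeled dataset in $\mathbb R^d$ to yes/no tests on subsets of $d+2$ points. Its fractional version converts the outcomes into a lower bound on the accuracy $\beta$ of the best linear classifier. We ask how many tests are needed, in the worst case, to estimate $\beta$ itself within a small error $\epsilon$. For fixed $d$, the answer is $\epsilon^{-(d+1)}$, up to logarithmic factors, whenever the tests have at most $d+2$ points or are all chosen in advance. One estimator, which obeys both restrictions, attains this bound. When tests are both adaptive and of unrestricted size, we prove that $\frac13(c_\eta/\epsilon)^{(1-\eta)d}$ of them are still necessary, for every $\eta\in(0,1)$ and $\epsilon\le c_\eta$, where $c_\eta>0$ is independent of $d$. Thus, at a sufficiently small constant error, every method that sees the points only through separability tests needs exponentially many tests in the dimension. The proof hides a good classifier in a hyperplane arrangement built from a sparse error-correcting code. All results also hold for separation with a prescribed margin.**

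***Index Terms*—Kirchberger theorem, linear separability, query complexity, consistency oracle, low-density parity-check codes**

## I. Introduction

*How much do yes/no answers about subsets of a dataset reveal about its best linear classifier?* For perfect classification, a classical theorem settles the matter [2].

**Theorem 1.1. (Kirchberger)** *A finite labeled dataset in $\mathbb R^d$ is strictly linearly separable if and only if each of its subsets of at most $d+2$ points is.*

Lee, Shabbir, and Abbas [1] use this theorem to assess imperfect classification. Let $\alpha$ be the fraction of separable $(d+2)$-subsets, and let $\beta$ be the accuracy of the best linear classifier. They derive the bound $\beta\ge 1-(1-\alpha)^{1/(d+2)}$, together with versions for margins and hyperspheres. They also note that the fraction of separable tuples can be estimated from a number of random tests that depends on neither the size nor the dimension of the dataset.

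The statistic $\alpha$ does not determine $\beta$. After homogenization, $1-\alpha$ and $1-\beta$ are the simplicial depth and the halfspace depth of a point, and these can be far apart [3]–[5]. One might hope to recover $\beta$ by using the tests better: by retaining which subsets passed, by choosing them adaptively, or by enlarging them. Larger tests look especially promising, since a single test on $O((d/\epsilon)\ln(1/\epsilon))$ random points distinguishes $\beta=1$ from $\beta<1-\epsilon$ [6]; see also [7].

A separability test is a weak consistency oracle in the sense of Daskalakis and Golowich [8]. They learn efficiently from such an oracle in the realizable case. They remark that approximating the optimal error can require many calls, and use a stronger oracle for that purpose. For an abstract concept class, a hard instance is obtained by planting one extra concept. This does not carry over directly to hyperplanes, because a planted classifier brings along its negative and its linear combinations with other classifiers, which tests may detect.

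When coordinates can be read, Matheny and Phillips [9] estimate the optimum in near-linear time plus $\tilde O(\epsilon^{-d})$ for fixed $d$. Ferreira Pinto Jr., Palit, and Raskhodnikova [10] give running-time lower bounds under the $k$-SUM conjecture. Erickson and Seidel [11] prove unconditional lower bounds for detecting exact degeneracies by sidedness queries. None of these works determines the cost of estimating $\beta$ from separability tests.

### A. Our Results

An *$\epsilon$-estimator* knows the labels, sees the points only through separability tests, and returns $\beta$ within $\pm\epsilon$ with probability at least $2/3$. We count its tests in the worst case over all datasets, which may have repeated points and need not be in general position. Each theorem holds for every $d\ge1$ and every prescribed margin $w_0\ge0$.

First, neither adaptivity nor larger tests, used alone, can reduce the exponent below $d+1$.

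**Theorem 1.2. (Small or Non-adaptive Tests)** *Let $0<\epsilon\le1/12$.*

*(a) An $\epsilon$-estimator whose tests have at most $d+2$ points needs at least $(18\epsilon)^{-(d+1)}$ tests, even if it is adaptive.*

*(b) A non-adaptive $\epsilon$-estimator needs at least $(96(d+1)\epsilon)^{-(d+1)}$ tests, whatever their sizes.*

Our main lower bound places no restriction on the tests.

**Theorem 1.3. (Arbitrary Tests)** *For every $\eta\in(0,1)$ there is $c_\eta>0$, independent of $d$, such that for $0<\epsilon\le c_\eta$ every $\epsilon$-estimator needs at least*
$$\tfrac13\,(c_\eta/\epsilon)^{(1-\eta)d}$$
*tests. For $0<\epsilon\le 1/(16d)$, it also needs at least $\frac13(16d\epsilon)^{-d}$ tests.*

In particular, at the absolute constant error $\epsilon=c_{1/2}/4$, at least $2^d/3$ tests are necessary. The dimension-free cost of estimating $\alpha$ therefore cannot extend to $\beta$ under any use of separability tests.

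Finally, the tests of Theorem 1.1 suffice to match Theorem 1.2.

**Theorem 1.4. (Near-Optimal Estimator)** *There is an absolute constant $C$ such that, for $0<\epsilon\le1/4$, some non-adaptive $\epsilon$-estimator uses at most*
$$(C/\epsilon)^{d+1}\ln^{d+4}(1/\epsilon)$$
*tests, each on at most $d+2$ points.*

For comparison, testing all $(d+2)$-subsets of a representative sample costs about $\epsilon^{-2(d+2)}$ tests for fixed $d$.

Section II sets up the model. Section III proves the lower bounds, Section IV constructs the estimator, and Section V states what remains open.

## II. From Tests to Vectors: Preliminaries

**Definition 2.1. (Separability)** A *dataset* is a list $X=(x_i,y_i)_{i\in[n]}$ with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. Fix $w_0\ge0$. A classifier $h=(w,b)\in\mathbb R^{d+1}$ is *correct* on $i$ if
$$y_i(\langle w,x_i\rangle+b)>w_0\|w\|.$$
A set $T\subseteq[n]$ is *separable* if some classifier is correct on all of $T$. The largest size of a separable set is $n\beta(X)$.

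The two constant classifiers show that $\beta\ge1/2$.

**Definition 2.2. (Estimator)** A *test* submits $T\subseteq[n]$ and learns whether $T$ is separable. An *$\epsilon$-estimator* is a randomized algorithm that receives $n,d,w_0$ and the labels, makes tests, and outputs $\hat\beta$. On every dataset, $|\hat\beta-\beta|\le\epsilon$ must hold with probability at least $2/3$. The estimator is *non-adaptive* if it chooses all tests before seeing any answer. Other computation is not charged.

### A. Duality and Positive Circuits

Put $v_i=y_i(x_i,1)$. For $w_0=0$, the set $T$ is separable exactly when some $h$ has $\langle h,v_i\rangle>0$ for all $i\in T$. We use this as the definition of separability for any list of vectors. By Gordan's theorem, $T$ is non-separable exactly when a nontrivial nonnegative combination of its vectors vanishes.

A *positive circuit* of a list of vectors is a minimal linearly dependent set of indices whose dependency has positive coefficients. Every nonnegative dependency is a nonnegative combination of the dependencies of positive circuits in its support. See [12] for both facts.

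**Lemma 1.** *Take finitely many lists $(v_1,\dots,v_n)$ in $\mathbb R^{d+1}$. Suppose a linear functional $\ell$ is such that, for each $i$, the value $\ell(v_i)$ is nonzero and has the same sign in all lists. Then for every $w_0\ge0$ there are datasets in $\mathbb R^d$, with common labels, that have the same separable sets as these lists.*

*Proof.* Choose coordinates in which $\ell$ is the last coordinate. Set $y_i=\operatorname{sign}\ell(v_i)$ and $(x_i,1)=v_i/\ell(v_i)$. Then $y_i(x_i,1)$ is a positive multiple of $v_i$, which settles the case $w_0=0$. Each of the finitely many separable sets has a positive margin. Multiplying all points by a large constant makes all these margins exceed $w_0$. ∎

It therefore suffices to prove the lower bounds for $w_0=0$.

### B. Indistinguishable Datasets

**Lemma 2.** *Let $(X,X')$ be a random pair of datasets with the same fixed labels, always satisfying $|\beta(X)-\beta(X')|>2\epsilon$. Suppose each permitted test has different answers on $X$ and $X'$ with probability at most $\pi$. If $X$ is fixed, every $\epsilon$-estimator needs at least $1/(3\pi)$ tests. If $X$ is random, the same holds for non-adaptive estimators.*

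*Proof.* Run an estimator with $Q$ tests on both datasets, using the same coins. In either case, the tests it makes on $X$ depend only on the coins. With probability at least $1-Q\pi$, all of them have the same answers on $X'$. The outputs then coincide, so at least one is wrong. The probability that at least one is wrong is at most $2/3$. Hence $Q\pi\ge1/3$. ∎

## III. Lower Bounds on the Number of Separability Tests

### A. Small or Non-adaptive Tests

Both parts of Theorem 1.2 conceal a small non-separable set among many uninformative points. The instance for (a) is in the spirit of the extremal example in [4] and the moment-curve construction in [7]. For (b), we arrange that large tests fail for a reason unrelated to the concealed set.

*Proof of Theorem 1.2.* Write $D=d+1$. Choose multiples $n,N$ of $2D$ with $\epsilon n\ge2D$ and $5\epsilon n\le N\le6\epsilon n$. In the hyperplane $H=\{x_d=0\}$, define the *core points*
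$$z_i=(i,i^2,\dots,i^{d-1},0),\quad\text{with label }(-1)^i,\qquad i\in[N].$$
Any $d$ of them are affinely independent.

On the core, a classifier is a polynomial in $i$ of degree at most $d-1$. If it is correct on both $z_{2j-1}$ and $z_{2j}$, it has a root between $2j-1$ and $2j$. This can happen for at most $d-1$ values of $j$. Thus every classifier errs on at least
$$N/2-d+1>2\epsilon n \tag{1}$$
core points.

*(a)* Let $X$ consist of $n/2$ copies of $(e_d,+1)$ and $n/2$ copies of $(-e_d,-1)$, so $\beta(X)=1$. Obtain $X'$ by placing the core points at uniformly random indices with the matching labels. By (1), $\beta(X')<1-2\epsilon$.

A test containing at most $d$ core points is separable. Indeed, fit their labels by an affine function on $H$ and add a large multiple of $x_d$. Any $D$ given indices all hold core points with probability at most $(N/n)^D$. So Lemma 2 applies with $\pi=(d+2)(6\epsilon)^D$. The claim follows from $3(d+2)\le3^D$.

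*(b)* Choose a simplex with vertices $u_0,\dots,u_d$ that contains the core in its interior. Choose it generically, so that any $D$ points among the vertices and the core, at most $d$ of them from the core, are affinely independent. In particular, no vertex lies on $H$.

Let $X$ consist of the core and $(n-N)/(2D)$ copies of each labeled vertex $(u_j,\pm1)$. Assign these points to indices uniformly at random within each label. Obtain $X'$ by moving each $z_i$ to $z_i+\delta(-1)^ie_d$. Here $\delta>0$ is sufficiently small; in particular, the moved points stay inside the simplex.

No classifier is correct on more than half of the vertex copies. In $X'$, the classifier $x\mapsto x_d$ is correct on half of them and on the entire core. Hence (1) gives $\beta(X')-\beta(X)>2\epsilon$.

Suppose a test $T$ has different answers. Separability persists under small perturbations, so $T$ is separable in $X'$ and contains a positive circuit in $X$. A positive circuit of size $d+2$ also persists, since its coefficients are nonzero cofactors. So does a pair of oppositely labeled copies of a vertex. By genericity, the circuit must therefore consist of $D$ core points, and these carry both labels.

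Let $k=|T|$, and let $y$ be a label carried by at least $k/2$ indices of $T$. Since $T$ contains a core point labeled $-y$ and is separable in $X'$, it contains no copy of $(u_j,y)$ for some $j$.

Fix $j$ and a $D$-subset of $T$. That subset holds only core points with probability at most $(6\epsilon)^D$. Given this, copies of $(u_j,y)$ form at least a $1/(2D)$ fraction of the remaining points labeled $y$. At least $k/2-D$ further indices of $T$ must avoid these copies. A union bound shows that the answers differ with probability at most
$$D\binom kD(6\epsilon)^D\exp\!\Big(-\frac{k/2-D}{2D}\Big)\le\sqrt e\,D\,(24D\epsilon)^D.$$
Here we used $x^D/D!\le e^x$ with $x=k/(4D)$. The bound is independent of $k$. Apply Lemma 2 and the inequality $3\sqrt e\,D\le4^D$. ∎

### B. Hiding a Classifier in a Grid

An adaptive estimator with large tests can locate a concealed core. We now fix the dataset in advance and conceal only which of many nearly feasible classifiers has been made feasible.

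The construction develops the collapsible simplices of [11]. Its simplex case is also the query analogue of the paired-point reduction in [10]. Collapsing a simplex gains one correctly classified point. To keep the gain in accuracy constant as $d$ grows, we collapse a configuration that gains $\Omega(d)$ points, while keeping the change hidden from tests of every size.

**Proposition 3.1.** *Let $a_1,\dots,a_m\in\mathbb Z^d$ be nonzero, with $\sum_j\|a_j\|_1\le\sigma$. Suppose that:*

1. *they have at most $R$ positive circuits, each of size at least $r+1$;*
2. *every set of indices meeting all positive circuits has size at least $\tau>0$.*

*Then for $0<\epsilon\le\tau/(8\sigma)$, every $\epsilon$-estimator needs at least*
$$\frac1{3R}\Big(\frac{\tau}{8\sigma\epsilon}\Big)^r$$
*tests.*

*Proof.* Choose an integer $K$ with $\tau/(8\sigma\epsilon)\le K<\tau/(4\sigma\epsilon)$. Let
$$\Gamma=[K]^d,\qquad I_j=\{\langle a_j,p\rangle:p\in\Gamma\}.$$
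Then $|I_j|\le K\|a_j\|_1$. For sufficiently small $\gamma>0$, let $X$ consist of the *lower* and *upper* vectors
$$L_{j,s}=(a_j,\,-s-\gamma^2),\qquad U_{j,s}=(-a_j,\,s+\gamma),\qquad j\in[m],\ s\in I_j.$$
Their number is $n\le2\sigma K$.

For $p\in\Gamma$, let $A_p$ be the set of the $m$ lower vectors with $s=\langle a_j,p\rangle$. Obtain $X_p$ by changing each of them to $(a_j,-s+\gamma^3)$. Lemma 1 realizes all these lists as datasets with common labels. For $\ell$, take a functional of the first $d$ coordinates that vanishes on no $a_j$.

*Step 1: the accuracies differ.* Write a classifier as $(w,t)$. In $X$, its values on $L_{j,s}$ and $U_{j,s}$ sum to $t(\gamma-\gamma^2)$. If $t\le0$, it is correct on at most one member of each pair.

If $t>0$, normalize to $t=1$. The classifier is correct on both members exactly when
$$s+\gamma^2<\langle a_j,w\rangle<s+\gamma. \tag{2}$$
For each $j$, this holds for at most one value $s=s_j$. Let $J$ be the set of $j$ for which it holds.

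Suppose $J$ contains a positive circuit, with primitive integer coefficients $\lambda_j$. Multiplying (2) by $\lambda_j$ and summing gives
$$0<-\sum_j\lambda_js_j<\gamma\sum_j\lambda_j<1,$$
which is impossible for an integer. So the complement of $J$ meets all positive circuits, and $n\beta(X)\le n/2+m-\tau$.

In $X_p$, the classifier $(p,1)$ is correct on at least one member of every pair, because the two values have positive sum. It is correct on both members of the $m$ pairs with $s=\langle a_j,p\rangle$. Therefore
$$\beta(X_p)-\beta(X)\ge\frac{\tau}{2\sigma K}>2\epsilon.$$

*Step 2: a criterion for separability.* Write the vectors as $(b_i,c_i)\in\mathbb Z^d\times\mathbb R$. The list $(b_i)$ is the same in all the datasets. For the rest of the proof, *circuit* means a positive circuit of this list, identified with its primitive integer coefficient vector $\lambda$. Define its *value* to be $\sum_i\lambda_ic_i$.

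Let $\lambda(S)$ denote the total coefficient on a set $S$, and let $L,U$ denote the sets of lower and upper vectors. There is an integer $I(\lambda)$ such that the value of $\lambda$ is
$$\begin{aligned}
&I(\lambda)+\gamma\lambda(U)-\gamma^2\lambda(L)&&\text{in }X,\\
&I(\lambda)+\gamma\lambda(U)-\gamma^2\lambda(L\setminus A_p)+\gamma^3\lambda(A_p)&&\text{in }X_p.
\end{aligned}$$
There are finitely many circuits. For small $\gamma$, each value is therefore nonzero and has the sign of its first nonzero term.

If $\lambda$ is supported on $A_p$, then $I(\lambda)=-\langle\sum_j\lambda_ja_j,p\rangle=0$. Its value is then negative in $X$ and positive in $X_p$. Every other circuit has the same sign in both datasets.

By Gordan's theorem and circuit decomposition, *a test is non-separable exactly when it contains both a circuit of positive value and a circuit of negative value.*

*Step 3: one test detects few choices of $p$.* Fix $T$ and choose $p\in\Gamma$ uniformly. An affine subspace of codimension at least $r$ contains at most a $K^{-r}$ fraction of $\Gamma$.

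Suppose first that $T$ is non-separable in $X$. Fix a circuit in $T$ of negative value. Circuits of positive value keep their sign, so $T$ can become separable only if the fixed circuit is supported on $A_p$. This prescribes $\langle a_j,p\rangle$ for every $j$ in a positive circuit of $(a_j)$. These equations have rank at least $r$, so the probability is at most $K^{-r}$.

Now suppose that $T$ is separable in $X$ but not in $X_p$. Some circuit in $T$ changes sign. It consists of vectors $L_{j,s_j}$ with $s_j=\langle a_j,p\rangle$, where $j$ ranges over a positive circuit $C$ of $(a_j)$. Its value in $X$ is negative, so all circuits in $T$ have negative value in $X$. We claim that
$$\langle a_j,p\rangle=\min\{s:L_{j,s}\in T\}\qquad\text{for every }j\in C. \tag{3}$$
Otherwise, replace one $L_{j,s_j}$ by some $L_{j,s}\in T$ with $s<s_j$. This gives a circuit in $T$ with the same coefficients and with $I(\lambda)>0$, a contradiction.

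The right side of (3) depends only on $T$. For each of the at most $R$ choices of $C$, condition (3) therefore holds with probability at most $K^{-r}$.

Lemma 2 now applies to $(X,X_p)$ with $\pi=RK^{-r}$. ∎

### C. Directions from a Sparse Code

Proposition 3.1 calls for short integer vectors whose circuits are all large. These are supplied by low-density parity-check codes. The next lemma uses Gallager's first-moment method [13]; we include a proof with constants independent of $d$.

**Lemma 3.** *For every $\theta\in(0,1)$ there is $B$ such that, for every $d\ge1$, there are $4d$ nonzero vectors in $\mathbb Z^d$ with the following properties:*

1. *each has $\ell_1$-norm at most $B$;*
2. *every positive circuit has more than $(1-\theta)d$ elements;*
3. *every set meeting all positive circuits has more than $d/10$ elements.*

*Proof.* Let $k$ be a large even integer depending only on $\theta$. By Bertrand's postulate, there is a prime $q$ with
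$$(32e^2k)^{1/\theta}\le q-1\le4(32e^2k)^{1/\theta}.$$
Thus $q$ grows polynomially in $k$.

Let each of $a_1,\dots,a_{4d}$ be a sum of $k$ independent terms $g\,e_i$, with $g$ uniform in $[q-1]$ and $i$ uniform in $[d]$. These vectors are nonzero and have norm at most $B=kq$.

A real dependency among them yields a primitive integer dependency, and hence a nonzero dependency modulo $q$ with no larger support. Fix $\lambda\in\mathbb F_q^{4d}$ with support size $s$, where $1\le s\le(1-\theta)d$. There are at most $(4ed/s)^s(q-1)^s$ such vectors.

Modulo $q$, the sum $\sum_j\lambda_ja_j$ consists of $ks$ independent uniform nonzero residues placed in uniform coordinates. Let $Z$ be the number of coordinates hit. For an integer $1\le z\le d$,
$$\Pr(Z\le z)\le(ed/z)^z(z/d)^{ks}. \tag{4}$$
Given the positions, the sum vanishes with probability at most $(q-1)^{-Z}$. It cannot vanish if $Z>ks/2$, since some coordinate is then hit exactly once.

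If $s\le d/(ek)$, take $z=ks/2$ and put $x=ez/d\le1/2$. By (4), the expected number of dependencies with support size $s$ is at most
$$\big(2e^2kq\,x^{k/2-1}\big)^s\le\big(2e^2kq\,2^{1-k/2}\big)^s\le4^{-s}$$
for large $k$.

If $s>d/(ek)$, take $z=\lfloor(1+\theta)s\rfloor$. Then $s\le z\le2s$ and $z/d\le1-\theta^2$. Separating the cases $Z\le z$ and $Z>z$, the expected number is at most
$$\big(4e^6k^3q(1-\theta^2)^k\big)^s+\big(4e^2k(q-1)^{-\theta}\big)^s\le2\cdot8^{-s}\le4^{-s}$$
for large $k$.

Since $\sum_{s\ge1}4^{-s}<1$, some choice makes every set of at most $(1-\theta)d$ vectors independent. This property and the norm bound survive any sign changes.

It remains to choose signs. Put $m=4d$, and let $H_2$ be the binary entropy function. The hyperplanes $a_j^\perp$ form at most $\sum_{i\le d}\binom mi\le2^{H_2(1/4)m}$ open cells. A Hamming ball of radius $m/40$ has at most $2^{H_2(1/40)m}$ elements.

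As $H_2(1/4)+H_2(1/40)<1$, some $\xi\in\{\pm1\}^m$ differs from the sign vector of every cell in more than $m/40$ positions. After deleting at most $d/10$ of the vectors $\xi_ja_j$, the rest therefore lie in no open halfspace through the origin. By Gordan's theorem, they contain a positive circuit. ∎

*Proof of Theorem 1.3.* First apply Proposition 3.1 to $e_1,\dots,e_d,-\sum_ie_i$. Here $\sigma=2d$, $R=\tau=1$, and $r=d$. This gives $\frac13(16d\epsilon)^{-d}$ for $\epsilon\le1/(16d)$. If $d<2/\eta$ and $\epsilon\le\eta/32$, this quantity is at least $\frac13(\eta/(32\epsilon))^{(1-\eta)d}$.

If $d\ge2/\eta$, use Lemma 3 with $\theta=\eta/2$. We may take
$$\sigma=4dB,\qquad\tau=d/10,\qquad R=16^d,\qquad r=\lfloor(1-\eta/2)d\rfloor\ge(1-\eta)d.$$
For $\epsilon\le1/(320B)$, Proposition 3.1 gives at least $\frac13\,16^{-d}(320B\epsilon)^{-(1-\eta)d}$ tests. Both cases are covered by
$$c_\eta=\min\Big\{\frac{\eta}{32},\ \frac{16^{-1/(1-\eta)}}{320B}\Big\}.\qquad∎$$

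## IV. Estimating Accuracy with a Near-Optimal Number of Tests

The estimator combines three ideas. One point is included in every test, as in Watson's refinement of Kirchberger's theorem [14]. Classifiers, which cannot be seen, are represented by the points compatible with a maximal separable subset of a random sample. The sizes of these representations are then estimated through differences across scales. This last idea is that of multilevel Monte Carlo [15], and related sampling appears in [9].

### A. Sampling and Anchoring

Let $P(h)$ be the set of indices on which $h$ is correct. Each such set has the form $\{i:\langle h,v_i\rangle>c\}$, so the family of these sets has VC-dimension at most $d+2$.

Draw a list $G$ of $M=\lceil C_0d\epsilon^{-2}\ln(1/\epsilon)\rceil$ independent uniform indices. For a suitable absolute constant $C_0$, the Vapnik–Chervonenkis theorem [16] gives the following with probability at least $0.99$: every classifier has accuracy on $G$ within $\epsilon/2$ of its accuracy on $X$.

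From now on, we treat the $M$ entries of $G$ as distinct data points and restrict $P(h)$ to $G$. By the Sauer–Shelah lemma, there are at most
$$F=\big(eM/(d+2)\big)^{d+2}$$
different sets $P(h)$.

Fix an *anchor* $o\in G$, and put
$$\mathcal P=\{P(h):o\in P(h)\},\qquad b_o=\max_{P\in\mathcal P}|P|.$$
Call $S\subseteq G$ *feasible* if $S\cup\{o\}$ is separable. For feasible $S$, define
$$U(S)=\{u\in G:S\cup\{u\}\text{ is feasible}\}.$$

The classifiers correct on a given point form a convex cone. Those correct on $o$ can be rescaled into the $d$-dimensional affine space $\langle h,v_o\rangle=1$. Helly's theorem says that finitely many convex sets in this space intersect if every $d+1$ or fewer do. Consequently:

- $S$ is feasible exactly when all its subsets of size at most $d+1$ are feasible.
- For feasible $S$, we have $u\in U(S)$ exactly when $B\cup\{u,o\}$ is separable for every $B\subseteq S$ with $|B|\le d$.

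### B. The Estimator for One Anchor

Set
$$L=\lceil\log_2(4/\epsilon)\rceil,\qquad r_l=M2^{-l},\qquad\Delta=\frac{\epsilon M}{64(L+1)},\qquad\Lambda=\ln\big(400(L+1)F^2\big).$$
Note that $\Delta\le r_L\le\epsilon M/4$.

For $l=0,\dots,L$, form two random subsets of $G$, making all choices independently:

- $N_l$ contains each element with probability $\min\{1,\Lambda/r_l\}$;
- $E_l$ contains each element with probability $s_l=\min\{1,\Lambda r_l/\Delta^2\}$.

At level $l$, test:

1. every $B\cup\{o\}$ with $B\subseteq N_l$ and $|B|\le d+1$;
2. every $B\cup\{u,o\}$ with $u\in E_l$ and $|B|\le d$, where $B\subseteq N_l$ or, for $l\ge1$, $B\subseteq N_{l-1}$.

These tests are non-adaptive and have at most $d+2$ points.

A *chain* is a sequence $(U_0,\dots,U_L)$ in which $U_l=U(S_l)$ for an inclusion-maximal feasible subset $S_l$ of $N_l$. Put $U_{-1}=\emptyset$ and $\nu_l(Z)=|Z\cap E_l|/s_l$. For each choice of $(S_0,\dots,S_L)$, the tests determine
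$$\nu_l(U_l\setminus U_{l-1})\quad\text{and}\quad\nu_l(U_{l-1}\setminus U_l).$$
Call a chain *admissible* if both numbers are at most $10r_l$ for every $l$. Let $\hat b_o$ be the maximum, over admissible chains, of
$$\sum_{l=0}^L\big[\nu_l(U_l\setminus U_{l-1})-\nu_l(U_{l-1}\setminus U_l)\big]. \tag{5}$$
If no chain is admissible, set $\hat b_o=0$.

Different elements of $U(S)$ may require different classifiers, so $U(S)$ could be much larger than every separable set. The next lemma shows that maximality of $S$ prevents this.

**Lemma 4.** *With probability at least $0.995$, the following hold for all $l$ and all $P,P'\in\mathcal P$:*

*(i) if $P\cap N_l\subseteq P'$, then $|P\setminus P'|\le r_l$;*

*(ii) if $S=P\cap N_l$ is a maximal feasible subset of $N_l$, then $|U(S)\setminus P|\le r_l$.*

*Proof.* A fixed set of more than $r_l$ elements avoids $N_l$ with probability at most $e^{-\Lambda}$. For (i), apply this to $P\setminus P'$.

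For (ii), fix $P$ and condition on $S=P\cap N_l$. This determines $U(S)\setminus P$ and leaves the sampling outside $P$ unaffected. If $S$ is maximal, then $U(S)\setminus P$ avoids $N_l$, so the same bound applies.

The total failure probability is at most $(L+1)(F^2+F)e^{-\Lambda}\le0.005$. ∎

**Lemma 5.** *With probability at least $0.985$, we have $|\hat b_o-b_o|\le\epsilon M/2$.*

*Proof.* Condition on sets $N_l$ satisfying Lemma 4. Every maximal feasible subset of $N_l$ equals $P\cap N_l$ for some $P\in\mathcal P$. So there are at most $F$ choices for $U_l$, and by (ii) each satisfies
$$|U_l|\le b_o+r_l. \tag{6}$$

Choose $P^*\in\mathcal P$ of size $b_o$. Extend $P^*\cap N_l$ to a maximal feasible set $S_l^*=P_l\cap N_l$, where $P_l\in\mathcal P$. Put $U_l^*=U(S_l^*)$, and note that $U_l^*\supseteq P_l$. By (i) and (6),
$$|P^*\setminus U_l^*|\le r_l,\qquad|U_l^*\setminus P^*|\le2r_l. \tag{7}$$
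Hence both differences between $U_l^*$ and $U_{l-1}^*$ have size at most $5r_l$. This also holds for $l=0$, since $r_0=M$.

If $s_l<1$, Bernstein's inequality [17] gives, for fixed $Z$ and with probability at least $1-2e^{-\Lambda}$,
$$\big|\nu_l(Z)-|Z|\big|\le\sqrt{\frac{2\Lambda|Z|}{s_l}}+\frac{\Lambda}{s_l}\le\Delta\Big(\sqrt{2|Z|/r_l}+1\Big). \tag{8}$$
If $s_l=1$, the error is zero. At each level, at most $2F^2$ sets $Z$ occur as differences in chains. So the outer inequality in (8) holds for all of them, at all levels, with probability at least $0.99$. Assume that it does.

Since $5+\sqrt{10}+1<10$, the chain $(U_l^*)$ is admissible.

For a difference $Z$ at level $l$ of any admissible chain, (8) shows that $x=|Z|/r_l$ satisfies $x\le11+\sqrt{2x}$. Thus $x<18$, and the error in (8) is at most $7\Delta$.

With exact cardinalities, the sum (5) telescopes to $|U_L|$. Its value on any admissible chain is therefore within $14(L+1)\Delta<\epsilon M/4$ of $|U_L|$. Now (6) bounds $\hat b_o$ from above, and (7) bounds it from below. As $r_L\le\epsilon M/4$, the lemma follows. ∎

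### C. Counting the Tests

*Proof of Theorem 1.4.* Choose three independent uniform anchors in $G$, and output the largest of the three values $\hat b_o/M$. An optimal classifier for $G$ is correct on at least half of $G$. With probability at least $7/8$, it is correct on some anchor, and then the largest $b_o/M$ equals the optimal accuracy on $G$. If the sample $G$ and all three runs also succeed, the output is within $\epsilon$ of $\beta(X)$.

Write $\rho=\ln(1/\epsilon)$, and let $C_1,C_2$ denote absolute constants. We have $d+1\le\Lambda=O(d\rho)$ and $L=O(\rho)$. For $j\in\{d,d+1\}$, the expected number of subsets of $N_l$ of size at most $j$ is at most
$$\sum_{i\le j}\frac{(\Lambda2^l)^i}{i!}\le\Big(\frac{e\Lambda2^l}{j}\Big)^j\le(C_1\rho2^l)^j.$$
Moreover,
$$\mathbb E|E_l|\le M\Lambda r_l/\Delta^2=O\big(d\rho^3\epsilon^{-2}2^{-l}\big).$$
By independence, the expected number of tests at level $l$ is at most
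$$(C_1\rho2^l)^{d+1}+O\big(d\rho^3\epsilon^{-2}2^{-l}\big)(C_1\rho2^l)^d.$$
Since $d\ge1$ and $2^l\le8/\epsilon$, summing over levels and anchors gives at most $(C_2/\epsilon)^{d+1}\rho^{d+4}$.

Abort, before making any test, if the list of tests is more than ten times this bound. By Markov's inequality, this happens with probability at most $0.1$. The total failure probability is at most
$$0.01+\tfrac18+3(0.015)+0.1<\tfrac13.\qquad∎$$

The lift $x\mapsto(x,\|x\|^2)$ turns separation by a hypersphere into linear separation in $\mathbb R^{d+1}$. For fixed $d$, Theorem 1.4 with $w_0=0$ therefore also estimates the best spherical accuracy from $\tilde O(\epsilon^{-(d+2)})$ tests of at most $d+3$ points.

## V. Conclusion

Tests on $d+2$ points can deliver the optimal accuracy itself, rather than only a bound on it. For fixed $d$, the cost is $\epsilon^{-(d+1)}$ up to logarithmic factors, and neither adaptivity nor larger tests alone lowers this exponent. Even with both, the number of tests at a small constant error is exponential in $d$.

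Three questions remain open here. For fixed $d$ and tests that are both adaptive and large, our bounds differ by a factor of $1/\epsilon$, up to logarithms. The constant $c_\eta$ is very small, and we do not show that distinguishing $\beta\ge0.99$ from $\beta\le0.51$ requires exponentially many arbitrary tests. Finally, the datasets behind Theorem 1.3 are not in general position, and we have not proved the theorem under that additional promise.
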